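\documentclass[oneside]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Short Proofs for the VC-Dimension of Metric Balls]{Short Proofs for the VC-Dimension of Metric Ball Classifiers in Riemannian Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{VC-dimension, distance ball, constant curvature, Riemannian manifold, conformal metric}

\begin{abstract}
Do, Bhusal, Miller, Merkurjev and Wojtowytsch determined the VC-dimension of metric balls in the model spaces of Riemannian geometry and showed that on general Riemannian manifolds it admits no bound in terms of the dimension. We give short, self-contained proofs of both theorems at full strength. In the model spaces, one linear dependence gives every upper bound, and one derivative gives the lower bound $d+1$ for all three geometries and all radii below the diameter. On general manifolds, we contract disjoint stars almost to points. This one construction handles surfaces, conformal classes in dimension at least three, and non-compact manifolds.
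\end{abstract}

\maketitle

\section{Introduction}

A rule which explains every example seen so far may still fail on the next one. For binary classifiers, this risk is governed by the Vapnik-Chervonenkis (VC) dimension of the class from which the rule is chosen: it determines how many samples are needed before empirical errors can be trusted uniformly over the class \cite[Theorem 6.8]{SB}. If the data lie in a metric space, a natural rule assigns the label $1$ to the points of a ball, and one would like to read off the VC-dimension from the geometry of the space.

Dudley \cite{Dudley} did so for Euclidean space. Do, Bhusal, Miller, Merkurjev and Wojtowytsch \cite{DBMMW} recently extended his result to the other model spaces of Riemannian geometry. In this article, we give a simpler proof of this headline result. We do the same for its negative counterpart on general manifolds, which has the longest proof in their paper. The results and the methods are as follows.

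\begin{enumerate}
\item Balls in $\R^d$ and $\HH^d$ have VC-dimension $d+1$. In $S^d$, the value is $d+1$ or $d+2$, depending on the admissible radii (Theorem \ref{thm:model}). For the upper bounds, we normalize the defining functions of the balls so that their differences are linear or affine. For the lower bound $d+1$, we use only the gradient of the distance function.

\item Unit balls have arbitrarily large VC-dimension on suitable compact surfaces, and for suitable metrics in any conformal class in dimension $d\geq 3$. In the latter case the VC-dimension can be made infinite if the manifold is not compact (Theorem \ref{thm:general}). All three claims follow from one lemma, in which the conformal factor is built from a single cut-off function.
\end{enumerate}

No result of \cite{DBMMW} and no known value of a VC-dimension is assumed. Ideas taken from earlier work are credited next to the statements in which they are used. We do not treat the results of \cite{DBMMW} on other topics, such as normed spaces, quotients and generalization.

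Section \ref{sec:sublevel} contains the linear algebra. In Section \ref{sec:balls}, we state the two theorems with the lemmas behind them and compare the arguments with earlier ones. Complete proofs follow in Appendices \ref{app:model} and \ref{app:general}, which are independent of each other.

\subsection{Concepts and Conventions}

A family of sets \emph{shatters} a finite set $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. Its \emph{VC-dimension} is the supremum of the cardinalities of shattered sets.

Manifolds are smooth, connected and of dimension $d\geq 1$. Metrics are smooth and curves are piecewise smooth. We use the existence of smooth cut-off functions and of proper smooth functions. We also use the following form of the Gauss lemma \cite{Lee}: if $0<\dist(p,x)$ is less than the injectivity radius at $p$, then $\dist(p,\cdot)$ is smooth near $x$, and its gradient at $x$ is the unit velocity of the minimizing geodesic from $p$ to $x$.

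\section{VC-dimension of Sublevel Set Classifiers}\label{sec:sublevel}

All upper bounds in this article are instances of one statement.

\begin{lemma}\label{lem:linear}
Let $\mathcal F$ be a family of real functions on a set $X$. Assume that all differences $f-h$ with $f,h\in\mathcal F$ lie in a vector space $V$ of dimension at most $m$. Then each of the classes
\[
\big\{\{f<0\}: f\in\mathcal F\big\}\qquad\text{and}\qquad \big\{\{f\leq 0\}: f\in\mathcal F\big\}
\]
has VC-dimension at most $m$.
\end{lemma}

The bound is due to Wenocur and Dudley \cite{WD}. We include a proof of a few lines. It compares two classifiers which select complementary subsets, as in \cite{Dudley}, and covers both classes at once.

\section{VC-dimension of Riemannian Ball Classifiers}\label{sec:balls}

\subsection{Setting and Notation}

In a metric space $X$, write $B_r(p)=\{\dist(p,\cdot)<r\}$ and $\overline B_r(p)=\{\dist(p,\cdot)\leq r\}$. For a non-empty set $I\subseteq(0,\infty)$ of radii, let
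\[
\B_I=\{\overline B_r(p): p\in X,\ r\in I\},\qquad \B_I^\circ=\{B_r(p): p\in X,\ r\in I\}.
\]
As in \cite{DBMMW}, we write $\B_r,\B_r^\circ$ if $I=\{r\}$ and $\B,\B^\circ$ if $I=(0,\infty)$.

\subsection{The model spaces}

The distance on the unit sphere $S^d\subset\R^{d+1}$ satisfies $\cos\dist(x,y)=\langle x,y\rangle$. For hyperbolic space we use the hyperboloid model
\[
\HH^d=\{x\in\R^{d+1}:[x,x]=1,\ x_0>0\},\qquad \cosh\dist(x,y)=[x,y]:=x_0y_0-\sum_{i=1}^dx_iy_i.
\]

\begin{theorem}[{\cite[Proposition 3.2, Theorems 3.4 and 3.5]{DBMMW}; \cite{Dudley} for $\R^d$}]\label{thm:model}
\leavevmode
\begin{enumerate}
\item In $\R^d$ and $\HH^d$, all classes $\B_I$ and $\B_I^\circ$ have VC-dimension $d+1$.
\item In $S^d$, the classes $\B_r$ and $\B_r^\circ$ have VC-dimension $d+1$ if $r<\pi$, and $0$ if $r>\pi$.
\item In $S^d$, the classes $\B_{(0,\pi/2)}$, $\B^\circ_{(0,\pi/2)}$ and $\B^\circ_{(0,\pi/2]}$ have VC-dimension $d+1$.
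\item In $S^d$, the classes $\B_{(0,\pi/2]}$, $\B$ and $\B^\circ$ have VC-dimension $d+2$.
\end{enumerate}
\end{theorem}

The upper bounds can be read off from Table \ref{table}. Dividing by $\cosh r$ or $\cos r$ makes the constant term independent of the ball, so that it cancels in differences. This also explains the threshold $\pi/2$ on the sphere, where $\cos r$ stops being positive.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|c|}
\hline
\textbf{Space} & \textbf{Radii} & \textbf{Function} $f_{p,r}(x)$ & \textbf{Differences} & \textbf{Bound}\\
\hline
$\R^d$ & all & $|x-p|^2-r^2$ & affine on $\R^d$ & $d+1$\\
$\HH^d$ & all & $[p,x]/\cosh r-1$ & linear on $\R^{d+1}$ & $d+1$\\
$S^d$ & one fixed $r<\pi$ & $\cos r-\langle p,x\rangle$ & linear on $\R^{d+1}$ & $d+1$\\
$S^d$ & all $r<\pi/2$ & $1-\langle p,x\rangle/\cos r$ & linear on $\R^{d+1}$ & $d+1$\\
$S^d$ & all & $\cos r-\langle p,x\rangle$, or $-1$ if $r>\pi$ & affine on $\R^{d+1}$ & $d+2$\\
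\hline
\end{tabular}
\vspace{2mm}
\caption{\label{table}In every row, $B_r(p)=\{f_{p,r}<0\}$ and $\overline B_r(p)=\{f_{p,r}\leq0\}$.}
\end{table}

All lower bounds equal to $d+1$ come from the next lemma.

\begin{lemma}\label{lem:local}
Let $X\in\{\R^d,\HH^d,S^d\}$ and $0<r<\diam X$. Then some set of $d+1$ points in $X$ is shattered both by $\B_r$ and by $\B_r^\circ$.
\end{lemma}

As in \cite{DBMMW}, the points form a small simplex. There, the centers are found by coordinate computations in $\HH^d$ and, for $r<\pi/2$, in $S^d$, while $r=\pi/2$ and $r>\pi/2$ need further arguments. We let the simplex shrink, and to first order neither the curvature nor the radius matters. For local shattering in general smoothly parametrized classes, see \cite{ECPL}. For the lower bound $d+2$ we keep the configuration of \cite[Lemma 2.6]{DBMMW} and observe that it serves all three classes in (4).

Table \ref{table} replaces the study of six restricted families of half-spaces in \cite[Lemma 2.5]{DBMMW}, including the case-by-case construction of separating hyperplanes. The hyperbolic upper bound alone can also be deduced from Dudley's theorem in the Poincar\'e model; compare \cite[Proposition G.4]{JCM} for horospheres.

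\subsection{General Riemannian manifolds and conformal metrics}

Without assumptions on the metric, the dimension gives no upper bound.

\begin{theorem}[{\cite[Theorem 3.13]{DBMMW}}]\label{thm:general}
Let $n\in\N$.
\begin{enumerate}
\item On some compact Riemannian surface, $\B_1$ and $\B_1^\circ$ have VC-dimension at least $n$.
\item Every Riemannian manifold $(M,g)$ of dimension $d\geq3$ carries a conformal metric $u^2g$ for which $\B_1$ and $\B_1^\circ$ have VC-dimension at least $n$.
\item If the manifold in (2) is not compact, $u$ can be chosen so that both VC-dimensions are infinite.
\end{enumerate}
\end{theorem}

Our proof needs only that a certain finite graph can be drawn in the manifold.

\begin{definition}
A \emph{drawing of the incidence graph $G_n$} consists of distinct points $p_1,\dots,p_n$ and $q_J$, $J\subseteq\{1,\dots,n\}$, together with an arc from $q_J$ to $p_j$ whenever $j\in J$. The interiors of the arcs must avoid these points and each other.
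\end{definition}

\begin{lemma}\label{lem:stars}
Let $G_n$ be drawn in an open subset $U$ of a Riemannian manifold $(M,g)$. Then there is a smooth function $u:M\to(0,\infty)$, constant outside $U$, such that every metric $\tilde g$ on $M$ which equals $u^2g$ on $U$ satisfies
\[
\dist_{\tilde g}(q_J,p_j)<1\quad\text{if }j\in J,\qquad \dist_{\tilde g}(q_J,p_j)>1\quad\text{if }j\notin J.
\]
In particular, both the open and the closed unit balls of $\tilde g$ shatter $\{p_1,\dots,p_n\}$.
\end{lemma}

The graph, and the idea of making travel along it cheap, come from \cite[Appendix C]{DBMMW}. In that proof, each edge receives its own tube and its own factor, tuned to give it length about one. Curves are then followed through the system of tubes, the result is transferred from $\R^d$ to $M$ by a distortion estimate, and the surface requires a second construction with its own length estimates.

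There are also general approximation theorems for length spaces, by surfaces \cite{Cassorla} and by conformally flat metrics on $\R^d$ \cite{CG}. Liu, Li and Li \cite{LLL} embed finite weighted graphs almost isometrically in surfaces, which implies (1). They too prescribe the length of every edge and then estimate distances on the boundary of a tubular neighborhood.

We do not approximate the graph metric at all. We cut every arc at the same small distance $\rho$ from its endpoint $p_j$ and contract the remaining disjoint stars almost to points. All distances that should agree are then close to $\rho$, whatever the lengths of the arcs. The argument works directly in the given metric and in any dimension.

\section*{Tool Use}

This article was written by an AI model (Claude). No proof relies on machine computation.

\appendix

\section{VC-dimension: Sublevel Sets and Model Spaces}\label{app:model}

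\subsection{One linear dependence and one derivative}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Suppose that one of the classes shatters $m+1$ points $x_0,\dots,x_m$. Since $\dim V\leq m$, there is $a\in\R^{m+1}\setminus\{0\}$ with $\sum_i a_iv(x_i)=0$ for all $v\in V$. Let $f\in\mathcal F$ select exactly the points with $a_i<0$, and let $h\in\mathcal F$ select exactly the others. For either class, $f(x_i)<h(x_i)$ if $a_i<0$ and $f(x_i)>h(x_i)$ if $a_i\geq0$. Hence $\sum_i a_i(f-h)(x_i)>0$, which contradicts $f-h\in V$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Fix $z\in X$ and a basis $v_1,\dots,v_d$ of $T_zX$. Set $v_0=-(v_1+\dots+v_d)$ and $x_i(t)=\exp_z(tv_i)$. The map $w\mapsto(\langle w,v_i\rangle)_{i=0}^d$ attains every vector whose entries sum to zero. So for each non-empty proper subset $J$ of $\{0,\dots,d\}$, there is a unit vector $w_J$ such that $\langle w_J,v_i\rangle$ is positive for $i\in J$ and negative for $i\notin J$.

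Let $q_J=\exp_z(rw_J)$. The injectivity radius of $X$ equals $\diam X>r$, so $\dist(q_J,\cdot)$ has value $r$ and gradient $-w_J$ at $z$. Thus
\[
\dist(q_J,x_i(t))=r-t\langle w_J,v_i\rangle+O(t^2).
\]
For $J=\{0,\dots,d\}$ let $q_J=z$, and for $J=\emptyset$ let $q_J$ be any point at distance greater than $r$ from $z$. If $t>0$ is small, then for all of the finitely many $J$, the distance from $q_J$ to $x_i(t)$ is less than $r$ for $i\in J$ and greater than $r$ for $i\notin J$.
\end{proof}

\subsection{Euclidean spaces, spheres and hyperbolic spaces}

\begin{proof}[Proof of Theorem \ref{thm:model}]
On $S^d$, every ball of radius $r>\pi$ is the whole sphere, which gives the value $0$.

\textbf{Upper bounds.} Apply Lemma \ref{lem:linear} to each row of Table \ref{table}. This covers every remaining class except $\B^\circ_{(0,\pi/2]}$. Slightly shrinking an open ball does not change its intersection with a given finite set, so that class shatters the same sets as $\B^\circ_{(0,\pi/2)}$.

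\textbf{Lower bounds in (1)--(3).} These follow from Lemma \ref{lem:local}, applied with any admissible radius.

\textbf{Lower bound in (4).} Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$, and let $Y$ be a subset of the $(d+2)$-point set $S=\{e_0,-e_0,e_1,\dots,e_d\}$. For $i\geq1$, put $w_i=1$ if $e_i\in Y$ and $w_i=-1$ otherwise. Choose
\[
(w_0,b)=(1,0),\quad(-1,0),\quad(0,0)\quad\text{or}\quad(0,\tfrac12)
\]
according as $Y\cap\{\pm e_0\}$ is $\{e_0\}$, $\{-e_0\}$, $\{\pm e_0\}$ or empty. The cap $\{x\in S^d:\langle w,x\rangle\geq b\}$ meets $S$ exactly in $Y$. Since $|w|\geq1$, it is a closed ball of radius $\arccos(b/|w|)\in[\pi/3,\pi/2]$. Hence $\B_{(0,\pi/2]}$ and $\B$ shatter $S$. Slightly larger open balls cut out the same subsets, so $\B^\circ$ shatters $S$ too.
\end{proof}

\section{VC-dimension: Conformal Metrics and Surfaces}\label{app:general}

\subsection{Contracting stars}

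\begin{proof}[Proof of Lemma \ref{lem:stars}]
Balls and distances without a subscript refer to $g$.

\textbf{Step 1. The stars.} Choose $\rho>0$ so small that the $2\rho$-neighborhood of the drawing lies in $U$, and that each $\overline B_\rho(p_j)$ avoids all points $q_J$ and all arcs which do not end at $p_j$. Follow each arc from $q_J$ to $p_j$ until it first meets $\overline B_\rho(p_j)$. Let $K_J$ consist of $q_J$ and these initial pieces, for $j\in J$. The sets $K_J$ are compact and pairwise disjoint, and $\dist(K_J,p_j)$ equals $\rho$ if $j\in J$ and exceeds $\rho$ otherwise. We may therefore fix $\eta\in(0,\rho/4)$ with
\begin{equation}\label{eq:gaps}
\dist(K_I,K_J)>5\eta\quad\text{for }I\neq J,\qquad \dist(K_J,p_j)>\rho+3\eta\quad\text{for }j\notin J.
\end{equation}

Let $K=\bigcup_JK_J$. Take a smooth function $v:M\to(0,1]$ which equals $1$ wherever $\dist(\cdot,K)\geq\eta$, and which is so small on $K$ that each $K_J$ has total length less than $\eta$ with respect to $v^2g$. Let $h$ be any metric on $M$ which equals $v^2g$ on $U$.

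\textbf{Step 2. The case $j\in J$.} Travel from $q_J$ within $K_J$ to a point at distance $\rho$ from $p_j$. Continue to $p_j$ along a curve whose $g$-length is arbitrarily close to $\rho$. This route stays in $U$, where $h\leq g$, so
\[
\dist_h(q_J,p_j)<\rho+\eta.
\]

\textbf{Step 3. The case $j\notin J$.} Consider the subsets
\[
A=\{\eta\leq\dist(\cdot,K_J)\leq4\eta\},\qquad D=\overline B_{\rho-\eta}(p_j)
\]
of $U$. They are disjoint by the second inequality in \eqref{eq:gaps}. Both have distance at least $\eta$ from $K$: the set $A$ by the first inequality in \eqref{eq:gaps}, and the set $D$ because $\dist(K,p_j)\geq\rho$. Hence $h=g$ on $A\cup D$. Every curve from $q_J$ to $p_j$ must cross $A$ and must reach the center of $D$ from outside. Distance functions are $1$-Lipschitz, so the curve has length at least $3\eta$ in $A$ and at least $\rho-\eta$ in $D$. Therefore
\[
\dist_h(q_J,p_j)\geq\rho+2\eta.
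\]

The lemma follows by scaling, with $u=v/(\rho+\tfrac32\eta)$.
\end{proof}

\subsection{Drawing the graph}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\textbf{First claim.} We recall the standard way to draw a graph on a surface. Place the vertices of $G_n$ generically in $\R^2\subset S^2$ and draw the edges as segments. There are finitely many crossings, each of two segments. At each crossing, attach a small handle and route one of the two segments through it. This draws $G_n$ on a compact surface. Give the surface any metric and apply Lemma \ref{lem:stars}.

\textbf{Second claim.} In $\R^3\subseteq\R^d$, take $p_j=(j,0,0)$ and $q_J=(0,t_J,1)$ with distinct numbers $t_J$, and join them by segments. An interior point $((1-s)j,\,st_J,\,s)$, $0<s<1$, determines $s$, $j$ and $J$, so this is a drawing of $G_n$. Transfer it to an open subset of $M$ which is diffeomorphic to $\R^d$ and apply Lemma \ref{lem:stars}.

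\textbf{Third claim.} Since $M$ is connected and not compact, there is a proper smooth surjection $F:M\to[0,\infty)$. The open sets $V_n=\{2n<F<2n+1\}$, $n\geq1$, are non-empty and disjoint, and they form a locally finite family. In each $V_n$, choose an open set $U_n$ diffeomorphic to $\R^d$ with compact closure in $V_n$, and a function $\chi_n\in C_c^\infty(V_n)$ which equals $1$ on $U_n$. Draw $G_n$ in $U_n$ and let $u_n$ be given by Lemma \ref{lem:stars}. Then
\[
u=\exp\Big(\sum_{n\geq1}\chi_n\log u_n\Big)
\]
is smooth and positive, and $u=u_n$ on $U_n$. By Lemma \ref{lem:stars}, the open and the closed unit balls of $u^2g$ shatter a set of $n$ points for every $n$.
\end{proof}

\begin{remark}
The accompanying statement on completeness in \cite{DBMMW} can be recovered as well. In the second claim, take $U$ with compact closure. Then $u$ is constant outside a compact set, so $u^2g$ is complete if $g$ is.

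In the third claim, choose a smooth function $\theta$ which is constant on each $[2n,2n+1]$ and tends to infinity, and replace $u^2$ by $u^2+|d(\theta\circ F)|_g^2$. Nothing changes on the sets $U_n$. The proper function $\theta\circ F$ is $1$-Lipschitz for the new metric, so closed bounded sets are compact and the metric is complete. This is the criterion of \cite{Gordon}.
\end{remark}

\end{document}
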